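\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Rateless Codes over Fading Wiretap Channels: Finite-Length Secrecy from Bessel's and H\"older's Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rateless transmission stops when the legitimate receiver has heard enough, and hashing the transmitted word then yields a key. Khodaiemehr, Bagheri and Feng bounded the total variation distance of this key from an ideal one, for equiprobable words, $4$-PAM signalling over Gaussian fading channels, a passive eavesdropper and a $2$-universal hash with an independent seed. We give a simpler, self-contained proof of their whole theorem. First, $2$-universality says that certain vectors have nonpositive inner products, and expanding one square then bounds the sum of a distinguisher's squared advantages over all words. Second, H\"older's inequality turns this into a single estimate that contains the bounds with dither, without dither and with decoding-based acknowledgements. No smoothing, leftover hash lemma, norm interpolation or minimax theorem is invoked. Finally, two scalar inequalities give the mutual-information bound and the key length, the latter with an explicit R\'enyi order and without the original lower bound on the eavesdropper's noise.
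\end{abstract}

\begin{IEEEkeywords}
Rateless codes, physical-layer security, privacy amplification, secure HARQ, R\'enyi information, Bessel's inequality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} eavesdropper (Eve) on a rateless link has two sources of information: the noisy symbols of the transmitter (Alice), and the moment at which the receiver (Bob) asks her to stop. The main secrecy theorem of Khodaiemehr, Bagheri and Feng~\cite[Thm.~1]{KBF} accounts for both at finite length. Its proof deletes an atypical set, bounds the average min-entropy~\cite{DORS} of what remains and invokes a smooth leftover hash lemma~\cite{TSSR}; its last two claims rest on a continuity bound for conditional entropy~\cite{Winter} and on Dini's theorem. How much of this is needed? R\'enyi bounds for privacy amplification could replace the first part, but their proofs also start from the leftover hash estimate and add truncation~\cite{Hayashi}, complex interpolation~\cite{Dupuis}, or smoothing and convex duality~\cite{RT,RC}.

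The closest work is that of Regula and Cheng~\cite{RC}, who dualize a smooth leftover hash lemma into a hypothesis test with a quadratic constraint and then apply H\"older's inequality. Bounding the second moment of an advantage and then changing measure is the method of Barak \emph{et al.}~\cite{Barak} and of Dodis and Yu~\cite{DY}, extended to other R\'enyi orders in~\cite{YL}. Our observation is that, for a classical Eve, the required test can be written down at once. It is the positive part of her advantage on each word, and its quadratic constraint is Bessel's inequality. For the model of~\cite{KBF}, recalled in Section~\ref{sec:model}, this gives:
\begin{enumerate}[leftmargin=*]
\item a proof of every part of~\cite[Thm.~1]{KBF} from the definitions (Theorem~\ref{thm:secrecy});
\item one inequality, \eqref{eq:master}, for both stopping rules, with or without dither;
\item sharper forms of the dithered bound, the mutual-information bound and the key length, which arise as steps of the proof (Section~\ref{sec:need}).
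\end{enumerate}

\section{System Model}\label{sec:model}
\emph{Code and dither.} Alice draws $\mathbf U$ uniformly from $2^k$ words. Each word $\mathbf u$ has a stream $\mathbf x_{\mathbf u}\in\{0,1,2,3\}^\infty$ fixed in advance; the rateless lattices of~\cite{KBF} are one example. She sends $X_j=(x_{\mathbf U,j}+D_j)\bmod4$. With the public dither, the $D_j$ are i.i.d.\ uniform on $\mathbb Z_4$ and independent of $\mathbf U$; without it, $\mathbf D=\mathbf 0$.

\emph{Channels.} The states $\mathsf S$ list the noise levels of Bob and Eve. They are independent of the word, the normalized noises and the public randomness, and we condition on them throughout. Eve's channel is memoryless: $Y_{\mathrm E,j}$ has density $W_{\sigma_{\mathrm E,j}}(\cdot|X_j)$, where $W_\sigma(\cdot|x)$ is the $\mathcal N(x,\sigma^2)$ density. An erasure, $\sigma=\infty$, is represented by a positive density that does not depend on $x$. Let $\bar W_\sigma=\frac14\sum_{x=0}^3W_\sigma(\cdot|x)$.

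\emph{Stopping and feedback.} The states determine a finite cap $\bar\tau$. A \emph{state-based} rule stops at $\tau=\bar\tau$. A \emph{decoding-based} rule stops at $\tau=\min(\tau_{\mathrm{dec}},\bar\tau)$, where $\tau_{\mathrm{dec}}$ is the time of Bob's acknowledgement. Its public transcript $T$ lies in a finite set $\mathcal T$, determines $\tau$, and may depend in any way on the word, the dither and the noises. For a state-based rule $T$ is constant and $|\mathcal T|=1$.

\emph{Privacy amplification.} The key is $\mathbf M=f_{\mathbf h}(\mathbf U)\in\mathbb F_2^{k_{\mathrm s}}$, where the family is $2$-universal: $\Pr\{f_{\mathbf h}(\mathbf u)=f_{\mathbf h}(\mathbf v)\}\le2^{-k_{\mathrm s}}$ for $\mathbf u\ne\mathbf v$. As in~\cite{KBF}, the public seed $\mathbf h$ is fresh and the feedback does not use it; that is, $\mathbf h$ is independent of the word, dither, noises and transcript taken together. This includes sending a uniform message by inverting a balanced hash, which gives $(\mathbf U,\mathbf h,\mathbf M)$ the same law. Key lengths are rounded down, and a nonpositive length means an empty key.

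\emph{Eve and the secrecy metric.} Eve knows the code and the states, and her view is $\mathbf V_{\mathrm E}=((Y_{\mathrm E,j})_{j\le\tau},T,\mathbf h,\mathbf D)$. Secrecy is measured by $d_{\mathrm{TV}}=\frac12\|P_{\mathbf M\mathbf V_{\mathrm E}|\mathsf S}-P_{\mathrm{unif}}\times P_{\mathbf V_{\mathrm E}|\mathsf S}\|_1$.

\section{Leakage Bounds from a Single Inequality}\label{sec:bounds}
For $X$ uniform on $\{0,1,2,3\}$ and $Y\sim W_\sigma(\cdot|X)$, let $R_\sigma=W_\sigma(Y|X)/\bar W_\sigma(Y)$. The R\'enyi information of~\cite{KBF}, the mutual information and the maximal leakage are
\begin{equation*}
\begin{gathered}
I_{1+\theta}(\sigma)=\tfrac1\theta\log\mathbb E[R_\sigma^\theta],\qquad C_{\mathrm X}(\sigma)=\mathbb E[\log R_\sigma],\\
\mathcal L(\sigma)=\log\int\max_xW_\sigma(y|x)\,dy.
\end{gathered}
\end{equation*}
Here $\log$ has base $2$. We write $A_n=\sum_{j\le n}I_{1+\theta}(\sigma_{\mathrm E,j})$, $x_+=\max(x,0)$, and $h_{\mathrm b}$ for the binary entropy.

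\begin{theorem}[{Finite-length secrecy~\cite[Thm.~1]{KBF}}]\label{thm:secrecy}
In the model of Section~\ref{sec:model}, the following hold for every code and every fixed $\mathsf S$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With dither and state-based stopping, all $\theta\in(0,1]$ and $\omega\ge0$ satisfy
\begin{equation}\label{eq:a}
d_{\mathrm{TV}}\le\tfrac12\,2^{-\frac12(k-k_{\mathrm s}-A_\tau-\omega)}+2\cdot2^{-\theta\omega}.
\end{equation}
\item With no dither and state-based stopping,
\begin{equation*}
d_{\mathrm{TV}}\le\tfrac12\,2^{-\frac12(k-k_{\mathrm s}-\sum_{j\le\tau}\mathcal L(\sigma_{\mathrm E,j}))}.
\end{equation*}
\item Under decoding-based stopping, both bounds remain true with $\bar\tau$ for $\tau$ and $k-\log|\mathcal T|$ for $k$.
\item In all these cases,
\begin{equation*}
I(\mathbf M;\mathbf V_{\mathrm E}|\mathsf S)\le d_{\mathrm{TV}}k_{\mathrm s}+(1+d_{\mathrm{TV}})\,h_{\mathrm b}\Big(\frac{d_{\mathrm{TV}}}{1+d_{\mathrm{TV}}}\Big).
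\end{equation*}
\item Let $\zeta,\varepsilon>0$ and $\theta=\min(1,\zeta/9)$. In the setting of (a), $d_{\mathrm{TV}}\le\varepsilon$ for the length
\begin{equation*}
k_{\mathrm s}=k-\sum_{j\le\tau}C_{\mathrm X}(\sigma_{\mathrm E,j})-\zeta\tau-\tfrac1\theta\log\tfrac4\varepsilon-2\log\tfrac2\varepsilon.
\end{equation*}
The substitutions in (c) extend this to decoding-based stopping.
\end{enumerate}
\end{theorem}

Parts (d) and (e) are the two closing claims of the original statement, where (e) assumes $\sigma_{\mathrm E,j}\ge\sigma_{\min}>0$ and asserts only that some $\theta$ exists.

\begin{IEEEproof}
Put $n=\bar\tau$ and $k'=k-\log|\mathcal T|$. We work with $n$ and $k'$ throughout, so that (c) is proved together with (a) and (b). Let $\mathbf Z=(\mathbf D,(Y_{\mathrm E,j})_{j\le n})$ be what Eve would observe if Alice continued to the cap. Her view is a function of $(\mathbf Z,T,\mathbf h)$, so giving her this triple can only increase the distance.

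\emph{Bessel's inequality.} For functions of a seed and a key value, let $\langle F,G\rangle=\mathbb E_{\mathbf h}\sum_{\mathbf m}F(\mathbf h,\mathbf m)G(\mathbf h,\mathbf m)$. By $2$-universality, the functions $e_{\mathbf u}(\mathbf h,\mathbf m)=\mathbf 1\{f_{\mathbf h}(\mathbf u)=\mathbf m\}-2^{-k_{\mathrm s}}$ satisfy
\begin{equation}\label{eq:gram}
\langle e_{\mathbf u},e_{\mathbf v}\rangle=\Pr\{f_{\mathbf h}(\mathbf u)=f_{\mathbf h}(\mathbf v)\}-2^{-k_{\mathrm s}}\le\mathbf 1\{\mathbf u=\mathbf v\}.
\end{equation}
As $\mathbf h$ is independent of $(\mathbf U,\mathbf Z,T)$, the law of the key given $(\mathbf z,t,\mathbf h)$ differs from the uniform law by $\Delta_{\mathbf z,t}(\mathbf h,\cdot)$, where $\Delta_{\mathbf z,t}=\sum_{\mathbf u}P(\mathbf u|\mathbf z,t)\,e_{\mathbf u}$. Define Eve's best test and its advantage on the word $\mathbf u$ by
\begin{equation*}
g_{\mathbf z,t}=\tfrac12\operatorname{sign}\Delta_{\mathbf z,t},\qquad a_{\mathbf u}(\mathbf z,t)=\langle g_{\mathbf z,t},e_{\mathbf u}\rangle_+,
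\end{equation*}
and write $a=a_{\mathbf U}(\mathbf Z,T)$. Then $0\le a\le1$, because $\sum_{\mathbf m}|e_{\mathbf u}|\le2$, and
\begin{equation}\label{eq:adv}
d_{\mathrm{TV}}\le\mathbb E\langle g_{\mathbf Z,T},\Delta_{\mathbf Z,T}\rangle=\mathbb E\langle g_{\mathbf Z,T},e_{\mathbf U}\rangle\le\mathbb E[a].
\end{equation}
For each fixed $(\mathbf z,t)$ we have $a_{\mathbf u}\ge0$ and $a_{\mathbf u}\langle g,e_{\mathbf u}\rangle=a_{\mathbf u}^2$. Expanding a square and using~\eqref{eq:gram} therefore gives
\begin{equation}\label{eq:bessel}
0\le\Big\|g-\sum_{\mathbf u}a_{\mathbf u}e_{\mathbf u}\Big\|^2\le\|g\|^2-\sum_{\mathbf u}a_{\mathbf u}^2\le2^{k_{\mathrm s}-2}-\sum_{\mathbf u}a_{\mathbf u}^2.
\end{equation}

\emph{H\"older's inequality.} Let $Q$ be any probability law with respect to which $\mathbf Z$, given $\mathbf U=\mathbf u$, has a positive density $\rho_{\mathbf u}$ for every $\mathbf u$, and write $\rho=\rho_{\mathbf U}(\mathbf Z)$. Bounding the term $t=T$ by the sum over all $t$, and then using~\eqref{eq:bessel}, we get
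\begin{equation}\label{eq:second}
\mathbb E\Big[\frac{a^2}{\rho}\Big]\le2^{-k}\sum_{t\in\mathcal T}\int\sum_{\mathbf u}a_{\mathbf u}(\mathbf z,t)^2\,dQ(\mathbf z)\le2^{k_{\mathrm s}-k'-2}.
\end{equation}
For $\theta\in(0,1]$ we have $a\le a^{2\theta/(1+\theta)}=(\rho^\theta)^{1/(1+\theta)}(a^2/\rho)^{\theta/(1+\theta)}$. H\"older's inequality, with~\eqref{eq:adv} and~\eqref{eq:second}, now yields
\begin{equation}\label{eq:master}
d_{\mathrm{TV}}^{\,1+\theta}\le2^{\theta(k_{\mathrm s}-k'-2)}\,\mathbb E[\rho^\theta].
\end{equation}

(a) Take $Q=P_{\mathbf D}\times\prod_{j\le n}\bar W_{\sigma_{\mathrm E,j}}$. The dithered symbols are i.i.d.\ uniform, so $\rho$ is a product of independent factors distributed as $R_{\sigma_{\mathrm E,j}}$. Hence $\mathbb E[\rho^\theta]=2^{\theta A_n}$ and
\begin{equation}\label{eq:sharp}
d_{\mathrm{TV}}\le2^{-\frac\theta{1+\theta}(k'-k_{\mathrm s}-A_n+2)}.
\end{equation}
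With $b=\frac12\,2^{-\frac12(k'-k_{\mathrm s}-A_n-\omega)}$, this reads $d_{\mathrm{TV}}^{1+\theta}\le b^{2\theta}2^{-\theta\omega}$. Since $d_{\mathrm{TV}}^{1+2\theta}\le d_{\mathrm{TV}}^{1+\theta}$, the distance cannot exceed both $b$ and $2^{-\theta\omega}$, and~\eqref{eq:a} follows.

(b) Take $\theta=1$ and let $Q$ have the density $\prod_{j\le n}2^{-\mathcal L(\sigma_{\mathrm E,j})}\max_xW_{\sigma_{\mathrm E,j}}(y_j|x)$. Then $\rho\le\prod_{j\le n}2^{\mathcal L(\sigma_{\mathrm E,j})}$, and the claim is the square root of~\eqref{eq:master}.

(d) Assume $k_{\mathrm s}\ge1$, an empty key being trivial. The density $r$ of $P_{\mathbf M\mathbf V_{\mathrm E}}$ with respect to $\mu=P_{\mathrm{unif}}\times P_{\mathbf V_{\mathrm E}}$ lies in $[0,2^{k_{\mathrm s}}]$, and $\int(r-1)_+d\mu=d_{\mathrm{TV}}$. The convex function $r\log r$ is nonpositive on $[0,1]$. On $[1,2^{k_{\mathrm s}}]$ it lies below its chord, whose slope is $k_{\mathrm s}+k_{\mathrm s}/(2^{k_{\mathrm s}}-1)\le k_{\mathrm s}+1$. Thus
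\begin{equation}\label{eq:mi}
\begin{aligned}
I(\mathbf M;\mathbf V_{\mathrm E}|\mathsf S)&\le k_{\mathrm s}-H(\mathbf M|\mathbf V_{\mathrm E},\mathsf S)\\
&=\int r\log r\,d\mu\le(k_{\mathrm s}+1)\,d_{\mathrm{TV}}.
\end{aligned}
\end{equation}
This implies (d), because $h_{\mathrm b}(x)\ge x$ on $[0,\frac12]$.

(e) For any $\sigma$, the ratio $R=R_\sigma$ lies in $(0,4]$ and has $\mathbb E[1/R]=1$. On this interval $\ln^2R\le2+1/R$, since $\ln^24<2$ and $x\ln^2x\le4/\mathrm e^2<1$ for $x\le1$. Taylor's formula for the exponential, whose second derivative is at most $4$ on $(-\infty,\ln4]$, gives $R^\theta\le1+\theta\ln R+2\theta^2\ln^2R$. Taking expectations and using $\ln x\le x-1$,
\begin{equation}\label{eq:taylor}
I_{1+\theta}(\sigma)\le C_{\mathrm X}(\sigma)+\frac{6\theta}{\ln2}\le C_{\mathrm X}(\sigma)+9\theta.
\end{equation}
As $9\theta\le\zeta$, \eqref{eq:sharp} gives $d_{\mathrm{TV}}\le\varepsilon$ whenever
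\begin{equation}\label{eq:length}
k_{\mathrm s}\le k'-\sum_{j\le n}C_{\mathrm X}(\sigma_{\mathrm E,j})-\zeta n-\big(1+\tfrac1\theta\big)\log\tfrac1\varepsilon+2.
\end{equation}
The length in (e) satisfies this for $\varepsilon<1$. For $\varepsilon\ge1$, or an empty key, there is nothing to prove.
\end{IEEEproof}

The hash enters only through~\eqref{eq:gram}, the cost of feedback only through the sum over $t$ in~\eqref{eq:second}, and Eve's channel only through the moment $\mathbb E[\rho^\theta]$. Taking positive parts makes every product $a_{\mathbf u}a_{\mathbf v}$ in~\eqref{eq:bessel} nonnegative, which is why an upper bound on the collision probability suffices. The alphabet size plays no part in~\eqref{eq:sharp}, so that bound also covers the uniformly dithered $p$-ary constellations of~\cite[Sec.~IV]{KBF}.

\section{What the Proof Does and Does Not Need}\label{sec:need}
\emph{Steps removed.} The collision computation~\eqref{eq:gram} is shared with the usual proof of the leftover hash lemma. That proof applies it to the posterior law of the word, whose second moment can be dominated by rare observations. The truncation, smoothing and interpolation in~\cite{KBF,Hayashi,Dupuis,RT,RC} deal with this difficulty. Here it is applied to the advantages, which lie in $[0,1]$ whatever Eve observes, so the difficulty does not arise. There is no deleted set, tail estimate or subnormalized measure, and no entropy bound to carry through the feedback. Compared with~\cite{RC}, the line~\eqref{eq:bessel} replaces both the smooth leftover hash lemma and its dualization. The results of~\cite{Dupuis,RT,RC} also cover quantum side information, which we do not treat.

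\emph{Known ingredients.} The contribution is the derivation rather than the form of~\eqref{eq:master}. For $|\mathcal T|=1$, that inequality has the exponent of Hayashi~\cite[Thm.~1]{Hayashi} and the constant of Dupuis~\cite[Thm.~8]{Dupuis}; see also~\cite[Cor.~9]{RC}. The expansion~\eqref{eq:bessel} is the textbook proof of Bessel's inequality, long used for nonorthogonal vectors as well~\cite{Bombieri}. The chord bound behind~\eqref{eq:mi} is a reverse Pinsker inequality of Verd\'u~\cite[Thm.~7]{Verdu}, and estimates of the type~\eqref{eq:taylor} appear in~\cite{TCR}.

\emph{Sharper bounds.} With the best $\omega$, the right side of~\eqref{eq:a} decays in $k-k_{\mathrm s}-A_\tau$ with exponent $\theta/(1+2\theta)$, whereas~\eqref{eq:sharp} has $\theta/(1+\theta)$. This is the loss of min-entropy smoothing identified in~\cite[Sec.~III-D]{Hayashi}. The bound~\eqref{eq:mi} is linear in $d_{\mathrm{TV}}$. The estimate~\eqref{eq:taylor} is uniform over $\sigma\in(0,\infty]$, so neither compactness nor $\sigma_{\min}$ is required. For $\varepsilon<1$ and the same $\theta$ and $\zeta$, \eqref{eq:length} allows $2/\theta+\log\frac1\varepsilon+4$ more bits than (e) before rounding.

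\section{Conclusion}
For equiprobable words and an independently seeded $2$-universal hash, the secrecy bounds of~\cite[Thm.~1]{KBF} follow from one expanded square and one use of H\"older's inequality. Dithered and undithered transmission are two choices of a reference law, and the cost of the acknowledgement is the number of terms in a sum. A chord and a Taylor expansion supply the remaining two claims.

\begin{thebibliography}{99}
\bibitem{KBF} H.~Khodaiemehr, K.~Bagheri, and C.~Feng, ``Rateless lattice codes over fading wiretap channels: Finite-length secrecy and the secret-key capacity of degraded sessions,'' arXiv preprint, Nov. 2026.
\bibitem{DORS} Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith, ``Fuzzy extractors: How to generate strong keys from biometrics and other noisy data,'' \emph{SIAM J. Comput.}, vol.~38, no.~1, pp.~97--139, 2008.
\bibitem{TSSR} M.~Tomamichel, C.~Schaffner, A.~Smith, and R.~Renner, ``Leftover hashing against quantum side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~5524--5535, 2011.
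\bibitem{Winter} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol.~347, pp.~291--313, 2016.
\bibitem{Hayashi} M.~Hayashi, ``Tight exponential analysis of universally composable privacy amplification and its applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013, arXiv:1010.1358.
\bibitem{Dupuis} F.~Dupuis, ``Privacy amplification and decoupling without smoothing,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~12, 2023, arXiv:2105.05342.
\bibitem{RT} B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493, 2026.
\bibitem{RC} B.~Regula and H.-C.~Cheng, ``Sharp one-shot bounds and optimal exponents of universal randomness extraction,'' arXiv:2611.33270, 2026.
\bibitem{Barak} B.~Barak, Y.~Dodis, H.~Krawczyk, O.~Pereira, K.~Pietrzak, F.-X.~Standaert, and Y.~Yu, ``Leftover hash lemma, revisited,'' in \emph{Proc. CRYPTO}, 2011.
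\bibitem{DY} Y.~Dodis and Y.~Yu, ``Overcoming weak expectations,'' in \emph{Proc. Theory of Cryptography Conf. (TCC)}, 2013.
\bibitem{YL} Y.~Yao and Z.~Li, ``Overcoming weak expectations via the R\'enyi entropy and the expanded computational entropy,'' in \emph{Proc. Int. Conf. Information Theoretic Security (ICITS)}, 2013.
\bibitem{Bombieri} E.~Bombieri, ``A note on the large sieve,'' \emph{Acta Arith.}, vol.~18, pp.~401--404, 1971.
\bibitem{Verdu} S.~Verd\'u, ``Total variation distance and the distribution of relative information,'' in \emph{Proc. Information Theory and Applications Workshop (ITA)}, 2014.
\bibitem{TCR} M.~Tomamichel, R.~Colbeck, and R.~Renner, ``A fully quantum asymptotic equipartition property,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, pp.~5840--5847, 2009.
\end{thebibliography}
\end{document}
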